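# Nearly Tight Approximation Bounds for Pilot Power Optimization under Load-Dependent Interference

Claude

*Autonomous unpublished manuscript*

**Abstract** – When the cells of a WCDMA network transmit below full power, the interference that a pilot must overcome depends on the power plan itself. We study full coverage and load balancing in this setting, with m cells, n bins, arbitrary power gains, a fixed orthogonality factor, and a carrier-to-interference threshold of at most one. Any cell whose pilot is detected in a bin may serve that bin. For every feasible instance, randomized rounding of a small linear program gives a plan that covers all bins, respects all power limits, and uses at most the optimal total power. In return, the threshold and the demands are divided by $O(\delta^{-1}\log m\log n)$, and a fraction δ of the traffic may be blocked. For fixed δ this is nearly best possible. Even without traffic, a factor $\log^{2-\epsilon}(m+n)$ cannot be attained in polynomial time unless NP has quasi-polynomial algorithms. Under the same assumption, no polylogarithmic factor is attainable for general traffic if blocking is forbidden.

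## I. Introduction

The pilot signals of a Wideband Code Division Multiple Access (WCDMA) network determine where service is available and which cells can carry the traffic. They are also a source of interference. Raising one pilot to close a coverage hole may open another hole, and it increases the power that neighboring cells need for their users.

This feedback disappears if every cell is assumed to transmit at full power. Värbrand and Yuan [17] use that assumption to turn pilot power minimization into a covering problem, which they solve by integer programming. They leave open how to model and solve the case in which cells operate below their limits and the load has to be balanced. In that case coverage is no longer monotone in the pilot powers, and it is unclear how to find even a roughly feasible plan.

Several lines of work are related to this question. Pilot power planning is developed further in [15]. Integer programs with variable interference are given in [7] and [5], without polynomial-time performance guarantees. The authors of [9] study the approximability of site selection. In [16], max-min fair association and power control for dedicated channels is shown to be NP-hard; there, no pilot is shared by many receivers. The closest result is due to Kuhn et al. [11], who cover all clients while minimizing the largest number of stations heard by a client. This corresponds to gains and powers in {0,1}, and the best ratio is Θ(log n). In [3], their method is extended to weighted interference with a fixed requirement on signal strength. Neither work treats the ratio of signal to interference when both are decided by power control.

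In this paper, we determine the approximability of the load-dependent problem for arbitrary gains, up to a factor $\log^{\epsilon}(m+n)$ and under the assumptions listed in the abstract. We measure approximation by the factor by which the quality requirements must be relaxed. For a fixed blocking rate, we obtain the factor $O(\log m\log n)$ with no loss in total power, and we show that $\log^{2-\epsilon}(m+n)$ is out of reach. To our knowledge, these are the first polylogarithmic guarantee and the first superlogarithmic lower bound for the problem, even without traffic. We also show that blocking is necessary in general. For a fixed threshold, a polylogarithmic guarantee remains when terminals must select the strongest pilot.

Section II gives the system model. Section III defines the problem and states the lower bounds. The relaxation and its rounding are the subject of Section IV, and Section V contains an example. Section VI concludes, and the longer proofs are in the appendices.

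## II. System Model

We extend the model of [17]. There are $m\ge2$ cells and $n\ge2$ bins. The gain between cell i and bin j is $g_{ij}\ge0$, the noise in bin j is $\nu_j>0$, and $\alpha\in(0,1]$ is the orthogonality factor. Cell i transmits a total power $P_i$, of which $x_i$ is pilot power. Both are variables. Let

$$R_j=\sum_k g_{kj}P_k+\nu_j,\qquad J_{ij}=R_j-(1-\alpha)g_{ij}P_i. \tag{1}$$

Thus $R_j$ is the total power received in bin j, and $\alpha R_j\le J_{ij}\le R_j$. The carrier-to-interference ratio (CIR) of pilot i in bin j is

$$\gamma_{ij}=\frac{g_{ij}x_i}{J_{ij}-\alpha g_{ij}x_i}. \tag{2}$$

For $0<\gamma\le1$, it follows that

$$g_{ij}x_i\ge\gamma R_j\;\Longrightarrow\;\gamma_{ij}\ge\gamma\;\Longrightarrow\;g_{ij}x_i\ge\gamma J_{ij}/2. \tag{3}$$

Bin j has a demand $d_j\ge0$, the sum of the effective CIR targets of its users. Serving a share $z_{ij}$ of this demand costs cell i the power $z_{ij}d_jJ_{ij}/g_{ij}$. Pairs with $g_{ij}=0$ are omitted whenever we divide by the gain.

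## III. The Optimization Problem

### A. Problem definition

*Input*

- The gains, noise levels, demands and orthogonality factor, all rational.
- A threshold $\gamma_0\in(0,1]$.
- Power limits $0<P_i^0\le P_i^{Tot}$, $i=1,\dots,m$.

*Objective*

- Find a plan $(x,P,z)\ge0$ that minimizes $\sum_iP_i$.

*Constraints*

- Every bin is served, and only by cells whose pilots it detects:
$$\sum_i z_{ij}=1,\qquad z_{ij}>0\Rightarrow\gamma_{ij}\ge\gamma_0. \tag{4}$$
- Every cell supports its pilot and its traffic within its limits:
$$x_i+\sum_j z_{ij}d_jJ_{ij}/g_{ij}\le P_i\le P_i^{Tot},\qquad x_i\le P_i^0. \tag{5}$$

We call this problem MPP-L, and denote its optimal value by $P^*$. The first inequality in (5) can always be made tight. Repeatedly replacing $P_i$ by the left-hand side decreases the powers to a limit and preserves all constraints. Without traffic we may therefore take $P=x$. The problem is then to cover all bins with minimum pilot power, the pilots interfering with each other.

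### B. Approximate plans

Let $\rho\ge1$ and $\delta\in[0,1]$. A *(ρ,δ)-plan* satisfies (4) and (5) after the following changes.

- The threshold and all demands are divided by ρ.
- The demands of a set B of *blocked* bins are set to zero, where $\sum_{j\in B}d_j\le\delta\sum_jd_j$.

Blocked bins must still be covered, and the power limits are never relaxed. Every (ρ,δ)-plan satisfies

$$z_{ij}>0\Rightarrow g_{ij}x_i\ge\frac{\alpha\gamma_0}{2\rho}R_j,\qquad\qquad\sum_{j\notin B}z_{ij}d_j\le\frac{\rho}{\alpha}. \tag{6}$$

The first statement follows from (3). The second follows from (5), because $J_{ij}\ge\alpha g_{ij}P_i$ and a serving cell has $P_i>0$.

### C. Limits of approximation

In the next two theorems, $\alpha\in(0,1]$, $\gamma_0\in(0,1/6]$ and $\epsilon\in(0,1)$ are arbitrary constants. This includes the values $\alpha=0.6$ and $\gamma_0=0.015$ used in [17]. We write QP for deterministic time $2^{\mathrm{polylog}\,N}$ on inputs of size N.

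**Theorem 1** Unless NP ⊆ QP, no polynomial-time algorithm distinguishes feasible instances of MPP-L from instances that have no (ρ,1)-plan for $\rho=\log^{2-\epsilon}(m+n)$. This holds even if all demands are zero and all power limits are equal.

*Proof* See Appendix I.

**Theorem 2** (a) Unless NP ⊆ QP, no polynomial-time algorithm distinguishes feasible instances from instances that have no (ρ,0)-plan for $\rho=2^{\log^{1-\epsilon}(m+n)}$.

(b) There is a constant $c>0$ such that, for every sufficiently small constant $\delta>0$, it is NP-hard to distinguish feasible instances from instances that have no $(\delta^{-c},\delta)$-plan.

*Proof* See Appendix II.

These bounds apply regardless of the objective value of the plan. They extend to randomized algorithms under the corresponding randomized complexity assumptions.

## IV. Mathematical Formulation and Solution Method

### A. A linear relaxation

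Put $\eta=\gamma_0/2$ and $\bar P_i=\min\{P_i^{Tot},P_i^0/(\alpha\eta)\}$, so that $\bar P_i\ge P_i^0$. For every pair with $g_{ij}>0$, a variable $r_{ij}\ge0$ represents the product $z_{ij}J_{ij}$.

$$\text{[MPP-LP]}\qquad P^{LP}=\min\sum_iP_i$$

$$\sum_ir_{ij}\ge\alpha\Big(\sum_kg_{kj}P_k+\nu_j\Big)\quad\text{for all }j, \tag{7}$$

$$\eta\,r_{ij}\le g_{ij}P_i\quad\text{for all }i,j, \tag{8}$$

$$\sum_i\frac{\eta\,r_{ij}}{g_{ij}P_i^0}\le1\quad\text{for all }j, \tag{9}$$

$$\sum_j\frac{d_jr_{ij}}{g_{ij}}\le P_i\le\bar P_i\quad\text{for all }i. \tag{10}$$

**Proposition 1** If MPP-L is feasible, then so is MPP-LP, and $P^{LP}\le P^*$.

*Proof* Take a feasible plan and switch off the cells that serve no bin. This preserves feasibility. If $z_{ij}>0$, then (3) gives $g_{ij}x_i\ge\eta J_{ij}\ge\alpha\eta g_{ij}P_i$. Hence $P_i\le\bar P_i$. Set $r_{ij}=z_{ij}J_{ij}$. Then (7) follows from $J_{ij}\ge\alpha R_j$, and (10) follows from (5). Finally, $\eta r_{ij}\le z_{ij}g_{ij}x_i$ gives (8) and (9). ■

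### B. Rounding with heavy-tailed multipliers

The relaxation lets a bin add up the pilots of many cells, whereas a terminal needs one strong pilot. We therefore multiply the cell powers by independent heavy-tailed factors, which make the largest term comparable to the sum. This effect is known from precision sampling [1], and trying all scales of contention goes back to the radio protocol of [4]. The multipliers can also raise the interference in a bin far above its planned level. We show that a few cells are then responsible, and that the strongest of them covers the bin.

Let $(P,r)$ be optimal in MPP-LP, and put

$$\Lambda=\lceil32\ln(8n)\rceil,\qquad H=\sum_{t=1}^m\frac1t,\qquad\Theta=8\Lambda H.$$

Draw $\theta_1,\dots,\theta_m$ independently and uniformly from $\{1,\dots,m\}$, and set

$$t_i=\max\Big\{\frac{\theta_i}{\Lambda m},\frac{P_i}{\bar P_i}\Big\},\qquad Q_i=\frac{P_i}{t_i}\le\bar P_i. \tag{11}$$

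The total powers and the pilot powers of the plan are

$$P_i'=\frac{Q_i}{\Theta},\qquad x_i'=\frac{\min\{Q_i,P_i^0\}}{2\Theta}. \tag{12}$$

Appendix III specifies the traffic shares and the test for accepting a draw. For the variant without blocking, we need the largest demand that one cell can reach above the noise,

$$D=\max_i\sum_{j:\;g_{ij}P_i^{Tot}>\nu_j}d_j.$$

**Theorem 3** Let $\delta\in(0,1]$. If MPP-LP is feasible, a randomized algorithm finds in expected polynomial time

(a) a (ρ,δ)-plan with $\rho=O\big(\log m\log n/(\alpha\delta)\big)$, and

(b) a (ρ,0)-plan with $\rho=O\big((\alpha^{-1}\log m+D)\log n\big)$.

In both plans, cell i transmits at most $\bar P_i$, and the total power is at most $P^{LP}$. The hidden constants are absolute.

*Proof* See Appendix III.

By Theorem 1, the total exponent two of the logarithms cannot be lowered. By Theorem 2(b), the dependence on $1/\delta$ cannot be made subpolynomial in a guarantee that is independent of the network size. By Theorem 2(a), the term D cannot be dropped.

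### C. Selection of the strongest pilot

So far, traffic may be directed to any cell that is detected. At a further loss, the pilots alone can do the balancing.

**Proposition 2** A (ρ,δ)-plan with $P_i\le\bar P_i$ for all i can be converted in polynomial time into a (ρ′,2δ)-plan with the same total powers, where $\rho'=8\rho^3/(\alpha^3\gamma_0^2\delta)$. In the new plan, every bin j is served entirely by a cell that maximizes $g_{ij}x_i$.

*Proof* See Appendix IV.

For fixed α, $\gamma_0$ and δ, Theorem 3(a) thus gives the factor $O(\log^3m\log^3n)$ under this selection rule.

## V. An Example

Consider a network without traffic, in which all power limits equal one. Let the gains be arbitrary, subject to $\nu_j\le\sum_ig_{ij}/m$. With $P=x$ the orthogonality factor plays no role, so take $\alpha=\gamma_0=1$. The point $P_i=1/m$, $r_{ij}=2g_{ij}/m$ satisfies (7)–(10).

Theorem 3 therefore gives pilots of total power at most one, under which every bin has a CIR of $\Omega(1/(\log m\log n))$. In contrast, if some bin has the same gain to all cells, every uniform pilot power leaves it with a CIR below $1/(m-1)$. Under load-dependent interference, non-uniform pilots can thus improve the worst CIR by a factor of order $m/(\log m\log n)$.

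## VI. Conclusions and Future Research

With arbitrary gains, fixed orthogonality and a fixed blocking rate, the factor that efficient algorithms can guarantee for MPP-L lies between $\log^{2-\epsilon}(m+n)$ and $O(\log m\log n)$, under the stated complexity assumption. Both logarithms already arise from interference between pilots. Insisting that all traffic be carried makes the problem much harder.

Our bounds are asymptotic. The constants are large, the hard instances are not geometric, and we have not tested the method on network data. It remains to evaluate MPP-LP as a practical bound, and to decide whether the loss in Proposition 2 can be avoided.

## References

[1] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms via precision sampling," *Proceedings of FOCS*, 2011.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM*, vol. 45, 1998.

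[3] H. Aslanyan, "Interference minimization in physical model of wireless networks," arXiv:1107.4222, 2011.

[4] R. Bar-Yehuda, O. Goldreich, and A. Itai, "On the time-complexity of broadcast in multi-hop radio networks," *Journal of Computer and System Sciences*, vol. 45, 1992.

[5] F. D'Andreagiovanni, C. Mannino, and A. Sassano, "GUB covers and power-indexed formulations for wireless network design," *Management Science*, vol. 59, 2013.

[6] I. Dinur and S. Safra, "On the hardness of approximating label-cover," *Information Processing Letters*, vol. 89, 2004.

[7] A. Eisenblätter et al., "Modelling feasible network configurations for UMTS," preprint, TU Darmstadt, 2002.

[8] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, 1998.

[9] C. Glaßer, S. Reith, and H. Vollmer, "The complexity of base station positioning in cellular networks," *Discrete Applied Mathematics*, vol. 148, 2005.

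[10] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," *Proceedings of STOC*, 2003.

[11] F. Kuhn, P. von Rickenbach, R. Wattenhofer, E. Welzl, and A. Zollinger, "Interference in cellular networks: The minimum membership set cover problem," *Proceedings of COCOON*, 2005.

[12] N. Linial, M. Luby, M. Saks, and D. Zuckerman, "Efficient construction of a small hitting set for combinatorial rectangles in high dimension," *Combinatorica*, vol. 17, 1997.

[13] C. Lund and M. Yannakakis, "On the hardness of approximating minimization problems," *Journal of the ACM*, vol. 41, 1994.

[14] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing*, vol. 27, 1998.

[15] I. Siomina and D. Yuan, "Pilot power management in WCDMA networks," *Proceedings of ACM MSWiM*, 2004.

[16] R. Sun, M. Hong, and Z.-Q. Luo, "Joint downlink base station association and power control for max-min fairness: Computation and complexity," arXiv:1407.2791, 2014.

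[17] P. Värbrand and D. Yuan, "A mathematical programming approach for pilot power optimization in WCDMA networks," Linköping University.

## Appendix I
### Proof of Theorem 1

Using one label cover coordinate per level of a tree is an idea from the group Steiner lower bound of [10]. Gaining a logarithm from a set system goes back to [13]. Here, the second logarithm comes from forcing a different scale of power at each level.

**Tools.** A label cover instance consists of a bipartite graph $(U,W,E)$ that is regular on each side, label sets Σ for U and Σ′ for W, and maps $\pi_e:\Sigma\to\Sigma'$. A labeling ℓ satisfies the edge $e=(u,w)$ if $\pi_e(\ell(u))=\ell(w)$. We use two published results.

*Fact 1* ([2], [14]; see [8]). There is a constant $c_0>0$ with the following property. For every k, a 3SAT formula of size N can be transformed in time $N^{O(k)}$ into a label cover instance with $|\Sigma|=7^k$ and $|\Sigma'|=2^k$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $s=2^{-c_0k}$ of them.

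*Fact 2* ([12]). In deterministic time polynomial in M, r and $1/\beta$, one can construct a subset of $\{1,\dots,M\}^r$ that meets every product set $A_1\times\dots\times A_r$ with $\prod_b(|A_b|/M)\ge\beta$.

We also need a standard list-decoding bound. Suppose that the formula is unsatisfiable. Take labels $\ell(u)$ and lists $\Gamma_w\subseteq\Sigma'$ such that $\pi_e(\ell(u))\in\Gamma_w$ for at least a fraction μ of the edges. Then

$$\mu^2\le s\cdot\operatorname{avg}_w|\Gamma_w|. \tag{13}$$

Indeed, let $\mu_w$ be the fraction of such edges at w. Choosing a random label from each nonempty list shows that $\operatorname{avg}_w(\mu_w/|\Gamma_w|)\le s$, where empty lists contribute zero. The Cauchy–Schwarz inequality and $\mu_w\le1$ give (13).

**Construction.** Put $h=5\lceil\log N\rceil^{\lceil2/\epsilon\rceil}$ and $K=h^2/5$. Apply Fact 1 with the least k for which $\sqrt s\le1/(16K^4)$. Then $k=O(\log h)$. Let

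$$T=|\Sigma|^h,\qquad M=24K^3T,\qquad Z=h|U|^{h-1}.$$

For each $(u_1,\dots,u_h)\in U^h$, create a tree whose nodes are the strings over Σ of length at most h. It has T leaves and fewer than T internal nodes.

A *context* κ consists of a position $\tau\in\{1,\dots,h\}$, vertices $(u_t)_{t\ne\tau}$, and a string in $\Sigma^{\tau-1}$. Inserting $u\in U$ at position τ identifies a tree, and the string identifies an internal node $a(\kappa,u)$ of that tree. Each internal node of each tree arises exactly once in this way.

There are three kinds of cells:

- a group of M cells at each leaf of each tree;
- test cells $c(\kappa)$ and $c(\kappa,w,\sigma)$, for all contexts κ, $w\in W$ and $\sigma\in\Sigma'$;
- one background cell.

All power limits are one and all demands are zero. Gains that are not specified below are zero. There are three kinds of bins.

- *Node bins.* For an internal node a with r leaves below it, apply Fact 2 with $\beta=4^{-h}$. Each point of the resulting set is a *selection* of one cell from every group below a. Create one bin per selection. It has gain 1 to the selected cells and gain $1/M$ to the other cells below a.
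- *Test bins.* For each context κ, edge $e=(u,w)$ and label $\ell\in\Sigma$, create two bins. Both have gain $1/M$ to the cells below the ℓ-th child of $a(\kappa,u)$. One has gain 1 to $c(\kappa)$, and the other has gain 1 to $c(\kappa,w,\pi_e(\ell))$.
- *Two budget bins.* One has gain $1/Z$ to all cells $c(\kappa)$. The other has gain $1/(Z|W|)$ to all cells $c(\kappa,w,\sigma)$. Both have gain 1 to the background cell, and noise 1.

Node bins and test bins have gain $1/M$ to the background cell. Their noise is $1/M$, except that the node bins of a root have noise 1.

The construction takes time $N^{O(kh)}$, which is quasi-polynomial. Moreover, $\log(m+n)=O(h^{1+\epsilon/2}\log h)$. Since $(1+\epsilon/2)(2-\epsilon)<2$, the value $\rho=\log^{2-\epsilon}(m+n)$ satisfies $2\rho/(\alpha\gamma_0)\le K$ for large N.

**Satisfiable formulas.** Let $\ell^*$ satisfy all edges. Call a context *true* if its string is $\ell^*(u_1)\cdots\ell^*(u_{\tau-1})$. There are Z true contexts. Set $x=P=1$ for

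- the background cell,
- the group at the leaf $\ell^*(u_1)\cdots\ell^*(u_h)$ of every tree, and
- the cells $c(\kappa)$ and $c(\kappa,w,\ell^*(w))$ of every true context.

Switch off all other cells. A node bin or test bin that hears an active leaf group also has gain 1 to an active cell. Consequently, every bin either receives a pilot of strength 1 and has $R_j\le3$, or receives only the background pilot, of strength $1/M$, and has $R_j=2/M$. By (3), the instance is feasible.

**Unsatisfiable formulas.** Suppose that a (ρ,1)-plan exists. By (6), its pilots $x\in[0,1]^m$ satisfy

$$\sum_ig_{ij}x_i+\nu_j\le K\max_ig_{ij}x_i\quad\text{for all }j. \tag{14}$$

Define the *mass* $V_a$ of a node a as $1/M$ times the total pilot power of the cells below it. For an internal node, let $Y_a$ be the largest mass of a child. A pilot received with gain $1/M$ has strength at most $1/M$. Hence (14) implies:

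(∗) Suppose that a node bin or test bin hears all cells below a, and that $V_a>K/M$. Then one of its cells of gain 1 has pilot power at least $V_a/K$.

*Step 1: Selections.* Suppose that every selection at a contains a cell with pilot power at least t. Let $f_b$ be the fraction of such cells in the group at a leaf b below a. Then

$$\max_bf_b>1/2\qquad\text{or}\qquad\sum_bf_b>h. \tag{15}$$

Otherwise, since $1-f\ge4^{-f}$ on $[0,1/2]$, the weaker cells would form a product set of volume at least $4^{-h}$. This set would contain a selection.

At a root the noise is 1, and $1/K>1/M$. By (14), we may apply (15) with $t=1/K$. In both cases $\sum_bf_b\ge1/2$, so every root has mass at least $1/(2K)$.

*Step 2: In some tree, the heaviest children have little mass.* Put $v_a=Y_a/K$ if $Y_a>K/M$, and $v_a=0$ otherwise. Fix a context κ, and let $\ell(u)$ be the label of a heaviest child of $a(\kappa,u)$. By (∗), for every edge $e=(u,w)$, both $c(\kappa)$ and $c(\kappa,w,\pi_e(\ell(u)))$ have pilot power at least $v_{a(\kappa,u)}$.

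For $t>0$, let $\mu(t)$ be the fraction of $u\in U$ with $v_{a(\kappa,u)}\ge t$, and let $\Gamma_w(t)=\{\sigma:x_{c(\kappa,w,\sigma)}\ge t\}$. By regularity and (13),

$$\mu(t)\le\sqrt{s\cdot\operatorname{avg}_w|\Gamma_w(t)|}\le\frac{\sqrt s}{2}\big(1+\operatorname{avg}_w|\Gamma_w(t)|\big).$$

Also, $\mu(t)=0$ for $t>x_{c(\kappa)}$. Integrating over $0<t\le x_{c(\kappa)}$ gives

$$\operatorname{avg}_u v_{a(\kappa,u)}\le\frac{\sqrt s}{2}\Big(x_{c(\kappa)}+\operatorname{avg}_w\sum_\sigma x_{c(\kappa,w,\sigma)}\Big).$$

Now sum over κ. By (14) for the two budget bins, the right-hand sides add up to at most $\sqrt s\,KZ$. The left-hand sides add up to $|U|^{h-1}$ times the average, over all trees, of $\sum_av_a$. Hence some tree has $\sum_av_a\le\sqrt s\,Kh$. In this tree, summing over the internal nodes,

$$\sum_aY_a\le\sqrt s\,K^2h+KT/M. \tag{16}$$

We work in this tree from now on. Let $V\ge1/(2K)$ be the mass of its root.

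*Step 3: Most of the mass is at good nodes.* Call an internal node *good* if $V_a>K/M$ and $V_a>2KY_a$. By (16), the other internal nodes have total mass at most

$$\frac{KT}{M}+2\sqrt s\,K^3h+\frac{2K^2T}{M}\le\frac{h}{8K}+\frac1{8K}\le\frac{hV}{2}.$$

Each of the h levels of internal nodes has total mass V. Therefore

$$\sum_{a\text{ good}}V_a\ge hV/2. \tag{17}$$

*Step 4: Charging.* Let a be good. By (∗), we may apply (15) with $t=V_a/K$. Every leaf b below a satisfies $f_bV_a/K\le V_b\le Y_a$, so $f_b<1/2$. Thus more than $hM$ cells below a have pilot power at least $V_a/K$. Charge $V_a/K$ to each of them.

Every charge to cell i is at most $x_i$. The charges come from good ancestors of the cell, and each proper descendant of a good node has less than half of its mass. The charges to cell i therefore decrease geometrically, and add up to at most $2x_i$. Summing over the cells of the tree and using (17), we obtain

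$$\frac{hM}{K}\cdot\frac{hV}{2}\le2MV.$$

Hence $K\ge h^2/4$, which contradicts $K=h^2/5$. No (ρ,1)-plan exists, so an algorithm as in the theorem would decide 3SAT in quasi-polynomial time. ■

## Appendix II
### Proof of Theorem 2

We use traffic to make one active cell activate a whole group. This simulates the monotone formulas whose connection with label cover is studied in [6].

**Construction.** Take an instance from Fact 1 and an integer $K\ge2\rho/(\alpha\gamma_0)$. Put $d=1/(6|E||\Sigma|)$ and $M=4K/d$. Create a selector cell $A(u,\ell)$ for each $u\in U$ and $\ell\in\Sigma$, a group of M cells for each $(w,\sigma)\in W\times\Sigma'$, and one background cell. All power limits are one. The bins are as follows, and all other gains are zero.

- For each u, one bin has gain 1 to all cells $A(u,\ell)$, noise 1, and no demand.
- For each edge $e=(u,w)$, label ℓ, and member c of the group $(w,\pi_e(\ell))$, one *traffic bin* has gain 1 to $A(u,\ell)$ and to c. Its noise is $1/|\Sigma'|$ and its demand is d.
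- One budget bin has gain $1/(M|W|)$ to all group members and gain 1 to the background cell. It has noise 1 and no demand.

**Satisfiable formulas.** Let $\ell^*$ satisfy all edges. Set $x=P=1$ for the background cell and the cells $A(u,\ell^*(u))$, and switch off the other selectors. Set $P_c=1$ in the groups $(w,\ell^*(w))$ and $P_c=1/|\Sigma'|$ in the other groups, with $x_c=P_c/2$.

Serve each traffic bin by its group member c. Such a bin has $R_j\le3P_c$, so the CIR is at least $1/6$. Cell c serves at most $|E||\Sigma|$ bins, and thus needs at most $P_c/2$ for traffic. Every other bin receives a pilot of strength 1 and has $R_j\le4$. The instance is feasible.

**Unsatisfiable formulas.** Consider a (ρ,δ)-plan with $\delta\le1/(8|\Sigma|)$. By (6), each u has a label $\ell(u)$ whose selector has pilot power at least $1/K$.

There are $|E||\Sigma|M$ traffic bins, so at most $|E|M/8$ of them are blocked. Hence, for at least half of the edges $e=(u,w)$, at most $M/4$ of the M bins of the pair $(e,\ell(u))$ are blocked. Fix such an edge. By (6), its selector serves at most $K/d=M/4$ unblocked bins completely. At least $M/2$ members of the group $(w,\pi_e(\ell(u)))$ therefore serve a positive share of a bin with $R_j\ge1/K$. By (6), their powers are at least $1/K^2$.

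Let $\Gamma_w$ contain the labels σ whose group has at least $M/2$ members with power at least $1/K^2$. The budget bin has $R_j\le K$ by (6), so $\operatorname{avg}_w|\Gamma_w|\le2K^3$. Now (13) gives $1/4\le2sK^3$. Thus no such plan exists if $K<2^{c_0k/3}/2$.

**Parameters.** For (a), take $k=\lceil\log N\rceil^{\lceil1/\epsilon\rceil}$ and $K=\lceil2^{c_0k/4}\rceil$. The size $N^{O(k)}$ is quasi-polynomial, and $\log^{1-\epsilon}(m+n)=o(k)$. Both conditions on K hold for large N.

For (b), take $k=\lfloor\log_7(1/(8\delta))\rfloor$, $c=c_0/9$ and $K=\lceil2\delta^{-c}/(\alpha\gamma_0)\rceil$. Since $3\log_27<9$, we have $K<2^{c_0k/3}/2$ for small δ. The reduction takes polynomial time. ■

## Appendix III
### Proof of Theorem 3

Let $R_j$ be given by (1) for the LP solution. Put $L_j=\alpha R_j/3$ and $y_i=P_i/\bar P_i$.

**Candidates.** Let $C_j$ be the set of cells i with $g_{ij}P_i^0\ge\eta L_j$ and $r_{ij}\ge L_j/m$. By (9), the cells that violate the first condition contribute at most $L_j$ to $\sum_ir_{ij}$. Those that violate the second also contribute at most $L_j$. By (7), $\sum_{i\in C_j}r_{ij}\ge L_j$. For $i\in C_j$, define

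$$q_{ij}=\min\{1,r_{ij}/L_j\},\qquad b_{ij}=\max\{q_{ij},y_i\}.$$

Then $1/m\le q_{ij}\le b_{ij}\le1$ and $\sum_{i\in C_j}q_{ij}\ge1$.

Let $f_{ij}=q_{ij}/b_{ij}$ if $i\in C_j$ and $t_i\le b_{ij}$, and let $f_{ij}=0$ otherwise. For every draw,

$$\sum_jf_{ij}d_jL_j/g_{ij}\le Q_i,\qquad\qquad f_{ij}>0\Rightarrow g_{ij}\min\{Q_i,P_i^0\}\ge\eta L_j. \tag{18}$$

The first statement follows from $f_{ij}L_j\le r_{ij}/t_i$ and (10). In the second, the bound for $P_i^0$ holds by the definition of $C_j$. For $Q_i$ there are two cases. If $b_{ij}=q_{ij}$, then (8) gives $\eta L_j\le\eta r_{ij}/q_{ij}\le g_{ij}P_i/t_i=g_{ij}Q_i$. If $b_{ij}=y_i$, then $t_i=y_i$ and $Q_i=\bar P_i\ge P_i^0$.

**Accepting a draw.** Put $S_j=\sum_kg_{kj}Q_k$. Call bin j *loud* if $S_j>\Theta R_j/\delta$, and *quiet* otherwise. We accept a draw if the following conditions hold.

1) $\sum_if_{ij}\ge1/2$ for all j.
2) $\sum_k\min\{1,g_{kj}Q_k/(HR_j)\}\le2\Lambda$ for all j.
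3) $\sum_iQ_i\le\Theta P^{LP}$.
4) The loud bins have total demand at most $\delta\sum_jd_j$.

We show that each condition fails with probability at most $1/8$.

For 1), fix j. For $i\in C_j$, the event $t_i\le b_{ij}$ is the event $\theta_i\le\Lambda mb_{ij}$. A candidate with $\Lambda b_{ij}\ge1$ therefore always has $f_{ij}\ge q_{ij}$. If the values $q_{ij}$ of these candidates add up to at least $1/2$, we are done.

Otherwise, the values $q_{ij}$ of the remaining candidates add up to more than $1/2$. For each of them the event has probability $\lfloor\Lambda mb_{ij}\rfloor/m\ge\Lambda b_{ij}/2$. Their variables $f_{ij}$ are independent, lie in $[0,1]$, and have total mean at least $\Lambda/4$. By the Chernoff bound, their sum is at least $\Lambda/8\ge1/2$, except with probability $e^{-\Lambda/32}\le1/(8n)$. A union bound over j completes this case.

Next, (11) gives

$$\mathbb E\,Q_i\le\frac1m\sum_{\theta=1}^m\frac{\Lambda m}{\theta}P_i=\Lambda HP_i.$$

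The sum in 2) thus has independent terms in $[0,1]$ and mean at most Λ. It exceeds $2\Lambda$ with probability at most $e^{-\Lambda/3}\le1/(8n)$, and we again take a union bound. The claim for 3) is Markov's inequality. By the same inequality, each bin is loud with probability at most $\delta/8$. A further application gives the claim for 4).

The expected number of draws is therefore at most two. Fix an accepted draw, and use the powers (12). They respect all limits, satisfy $x_i'\le P_i'/2$, and have total at most $P^{LP}$ by 3). The power received in bin j is $R_j'=S_j/\Theta+\nu_j$. Let $\rho\ge48\Theta/(\alpha\delta)$.

**Quiet bins.** Here

$$R_j'\le\frac{2R_j}{\delta}=\frac{6L_j}{\alpha\delta}\le\frac{\rho L_j}{8\Theta}.$$

Set $z_{ij}=f_{ij}/\sum_kf_{kj}$, so that $z_{ij}\le2f_{ij}$ by 1). If $z_{ij}>0$, then (18) gives $g_{ij}x_i'\ge\gamma_0L_j/(4\Theta)\ge\gamma_0R_j'/\rho$. By (3), the CIR is at least $\gamma_0/\rho$. By (18), the power that cell i needs for the traffic of the quiet bins is at most

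$$\sum_{j\text{ quiet}}z_{ij}\frac{d_j}{\rho}\frac{R_j'}{g_{ij}}\le\frac1{4\Theta}\sum_j\frac{f_{ij}d_jL_j}{g_{ij}}\le\frac{P_i'}{4}.$$

**Loud bins.** Assign the bin to a cell k that maximizes $g_{kj}Q_k$. Condition 2) implies

$$S_j\le2\Lambda\max\{HR_j,\;g_{kj}Q_k\}.$$

Since $S_j>8\Lambda HR_j$, the second term attains the maximum. Thus $S_j\le2\Lambda g_{kj}Q_k$ and $g_{kj}Q_k>\nu_j$. Moreover $\nu_j\le R_j<S_j/\Theta$, and so

$$R_j'\le2S_j/\Theta\le4\Lambda g_{kj}P_k'. \tag{19}$$

We have $P_k^0\ge\alpha\eta\bar P_k\ge\alpha\eta Q_k$, which gives $x_k'\ge\alpha\gamma_0P_k'/4$. By (19), $g_{kj}x_k'\ge\alpha\gamma_0R_j'/(16\Lambda)\ge\gamma_0R_j'/\rho$. Every loud bin is therefore covered.

For (a), take $\rho=48\Theta/(\alpha\delta)$ and block the loud bins, as 4) permits.

For (b), run the algorithm with $\delta=1$, take $\rho=\max\{48\Theta/\alpha,16\Lambda D\}$, and block nothing. The loud bins assigned to cell k satisfy $g_{kj}P_k^{Tot}>\nu_j$, so their total demand is at most D. By (19), they need at most $4\Lambda DP_k'/\rho\le P_k'/4$. The pilot, the quiet bins and the loud bins together need at most $P_k'$. ■

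## Appendix IV
### Proof of Proposition 2

Keep the total powers, and hence the values $R_j$. Put $\beta=\alpha\gamma_0/2$, $\sigma=\beta/\rho$ and $G=\rho/(\alpha\sigma\delta)$. Then $\rho'=2G/\sigma$.

Call cell i *audible* in bin j if $g_{ij}P_i\ge\sigma R_j$. By (6), every serving cell is audible. At most $1/\sigma$ cells are audible in any bin. Call a cell *heavy* if the bins in which it is audible have total demand above G, and *light* otherwise.

There are at most $\sum_jd_j/(\sigma G)=(\alpha\delta/\rho)\sum_jd_j$ heavy cells. By (6), they together serve unblocked demand at most $\delta\sum_jd_j$. Block, in addition, every bin in which only heavy cells are audible. The blocked fraction of the demand is now at most $2\delta$.

Set $x_i=\beta P_i$ for light cells and $x_i=\sigma\beta P_i$ for heavy cells. Then $x_i\le P_i/2$ and $x_i\le\beta\bar P_i\le P_i^0$. Assign each bin to a cell with the strongest received pilot. Every bin has an audible cell, so this pilot has strength at least $\sigma^2\beta R_j\ge\gamma_0R_j/\rho'$. By (3), all bins are covered.

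In an unblocked bin, some light cell has a pilot of strength at least $\sigma\beta R_j$. Every heavy cell has a weaker pilot, because $g_{ij}P_i<R_j$. The selected cell is therefore light and audible. Consequently, each cell i serves unblocked demand at most G, in bins with $J_{ij}/g_{ij}\le P_i/\sigma$. It needs at most $GP_i/(\sigma\rho')=P_i/2$ for this traffic, and (5) holds. ■
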